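# Low-Rank Coordinate Descent for Diagonally Constrained SDPs Can Fail at Every Rank and Every Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mixing Method and its momentum variant, Mixing Method++, solve diagonally constrained semidefinite programs (SDPs) by repeatedly normalizing weighted sums of unit vectors. Their convergence theory assumes that these sums stay away from zero. We ask whether random initialization makes this assumption harmless, and show that it does not. For every momentum $\beta\in[0,1)$ we construct one cost matrix on which, at every rank $k\ge2$, a uniformly initialized run approaches a cycle between two strict saddle points with probability at least $1-e^{-ck}$. The run then neither converges nor reaches the optimal value, even at ranks where there are no spurious local minima. We also show that, with positive momentum and a start of full rank, the assumption holds if and only if the run solves the SDP.

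## 1 Introduction

**Background.** Many relaxations, including that of MaxCut [5], have the form

$$\min_{X\succeq0}\ \langle C,X\rangle\quad\text{s.t.}\quad X_{ii}=1,\ i=1,\dots,n.\tag{1}$$

Following Burer and Monteiro [3], large instances are solved through

$$\min_{V\in\mathbb R^{k\times n}}\ f(V)=\langle C,V^\top V\rangle\quad\text{s.t. every column } v_i \text{ is a unit vector.}\tag{2}$$

Increasing $k$ improves the landscape of (2). Local minima miss the optimum of (1) by at most a fraction $1/(k-1)$ of the range of the objective [8]. For $k>n/2$, every second-order critical point is optimal [2], and this threshold is sharp [9].

The Mixing Method of Wang, Chang and Kolter [13] minimizes (2) exactly over one column at a time. Mixing Method++, due to Kim et al. [6], adds momentum. Both analyses assume that the vectors being normalized are bounded away from zero, and Kim et al. support this with measurements along their runs. Erdogdu et al. [4] point out that the assumption seems unverifiable in advance. Existing work avoids it by changing the algorithm, using a small step size [13] or greedy or random column selection [4].

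One might expect degeneracy to be a probability-zero accident, as convergence to a strict saddle is for many first-order methods [7]. *Can degeneracy instead attract a randomly initialized run, and make it fail?*

**This Paper.** We show that it can, for every momentum, including the original method. In our instance all columns converge to a common vector $e$, except for one group of columns that flips between $e$ and $-e$ forever. The probability of this failure tends to one as the rank grows.

To our knowledge, this is the first instance on which either method fails from a random start on a benign landscape. The examples of O'Carroll et al. [9] use spurious local minima, and so need $k\le n/2$. Cycling of exact coordinate descent goes back to Powell [11], who designed functions of three variables for the purpose. General convergence theorems exclude it by assuming unique block minimizers [10].

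Our result is consistent with the conditional theorems of [6, 13]. It shows that their assumption cannot be dropped.

## 2 Background

**Notation.** We take $C$ symmetric with zero diagonal and write $A=-C$. The minimum and maximum of the objective in (1) are $f^\star$ and $f_{\max}$. The Euclidean norm is $|\cdot|$, and $\|x\|=\max_a|x_a|$ for a family $x=(x_a)$. The diagonal matrix with entries $y_i$ is $D_y$. Throughout,

$$\omega=1+\beta,\qquad s_t=(-1)^t,\qquad \Lambda x^t=x^t+\beta x^{t-1}.$$

**Mixing Method++.** Sweep $t$ turns $V^{t-1}$ into $V^t$ by performing, for $i=1,\dots,n$,

$$g_i=\sum_jA_{ij}v_j,\qquad u_i=\frac{g_i}{|g_i|},\qquad w_i=|\omega u_i-\beta v_i|,\qquad v_i\leftarrow\frac{\omega u_i-\beta v_i}{w_i}.\tag{3}$$

We call $g_i$ the *field* of $i$. The Mixing Method is the case $\beta=0$.

**Observation 2.1.** *We have $w_i^2=1+\omega\beta|u_i-v_i|^2\ge1$. The last step of (3) is therefore a projection onto the unit ball, and for a fixed field the update is $\beta$-Lipschitz in $v_i$.*

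**Assumption 2.1** ([6, 13]). *The norms of all fields along the run are bounded below by a positive constant.*

## 3 A Hard Instance

**Towards an Attracting Cycle.** We call the flipping column the *switch*. Its field will tend to zero, so normalization amplifies any component transverse to $e$ without bound. This should destroy the cycle, because a tilt of the switch tilts its neighbors, which feed the tilt back.

However, the flips also modulate the field norms of the neighbors with period two. We use this modulation to cancel the feedback exactly, in the spirit of parametric stabilization in mechanics. A second component, the *driver*, supplies a vanishing field along $e$ with alternating sign. A third, the *clock*, steers a random start into the cycle.

**Networks.** A *network* is a finite ordered set of vertices $a$, with numbers $h_a>|\gamma_a|$ and a symmetric matrix $W=L+L^\top$. Here $L$ is strictly lower triangular, and we require

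$$\textstyle\sum_a\gamma_a=0,\qquad L\mathbf 1=L^\top\mathbf 1=0.$$

A network and a number $M>0$ define an instance. Its vertices are, in order, an *anchor*, a *hub*, the network, and the switch. Up to symmetry, the only weights are

$$A_{\rm anchor,hub}=M,\qquad A_{a,\rm hub}=h_a,\qquad A_{a,\rm switch}=\gamma_a,\qquad A_{ab}=W_{ab}.$$

We may *split* each vertex $i$ other than the hub into $n_i$ consecutive copies, with weights $A_{ij}/(n_in_j)$ between copies. All copies of $i$ then see the same field. Up to a positive factor, it is the unsplit field with each $v_j$ replaced by the mean of its copies.

A run is *trapped* if no field ever equals zero and the following holds for some unit vector $e_\infty$. The copies of the switch satisfy $v_i^t+s_te_\infty\to0$, and all other columns tend to $e_\infty$.

**Properties of the Linearization.** Suppose that during sweep $t$ the hub equals $e$ and the switch is close to $s_te$. Let $\eta^t$ and $x_a^t$ be the components in $e^\perp$ of the switch and of vertex $a$. To first order, (3) becomes

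$$\Lambda x_a^t=\frac{\omega}{h_a+s_t\gamma_a}\Big(\gamma_a\eta^t+(Lx^t+L^\top x^{t-1})_a\Big).\tag{4}$$

The transverse field on the switch is $\gamma^\top x^t$. We use the following terms.

- A network has *rate* $r$ if its solutions with $\eta=0$ satisfy $\|x^t\|=O(r^{t-t'}\|x^{t'}\|)$ for $t\ge t'$.
- It has *response* $(\nu_+,\nu_-)$ if every solution started from zero satisfies $\Lambda(\gamma^\top x)^t=\nu_{s_t}\eta^t$.
- It is *silent* if its response is $(0,0)$.

Responses add under direct sums. Multiplying $(h,\gamma,W)$ by a positive constant scales the response and leaves (4) unchanged.

A network is *mirrored* if its vertices form consecutive pairs $a,a'$ with $h_{a'}=h_a$, $\gamma_{a'}=\gamma_a$ and $W_{a'b}=-W_{ab}$ for all $b$. A family $x$ is *odd* if $x_{a'}=-x_a$. In (4), the odd part evolves independently of $\eta$ and does not contribute to $\gamma^\top x$. The even part $z_a=(x_a+x_{a'})/2$ satisfies

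$$\Lambda z_a^t=\omega\gamma_a\eta^t/(h_a+s_t\gamma_a).\tag{5}$$

Hence a mirrored network with $\gamma\ne0$ has a positive response.

An *$R$-driver with rate $\rho<1$* is a mirrored network of rate $\rho$ with $h_a=1$, $|W_{ab}|\le1$ and $0<\Gamma:=\sum_a|\gamma_a|\le\frac12$. It must also have a real odd solution $\bar x$ of (4), with $\eta=0$, such that

$$\bar x^{t+2}=\rho^2\bar x^t,\qquad\|\bar x^t\|\le\rho^t,\qquad s_t\sum_a\gamma_a(\bar x_a^t)^2\ge R\,\Gamma^2\rho^{2t}.\tag{6}$$

**The Ideal Run.** For large $k$, a random start is nearly orthonormal, and splitting makes most of its vectors average out. We now define the resulting limit, which is justified in the proof of Theorem 4.1.

A *seed* in a mirrored network is a pair $b,b'$ with $\gamma_b=0$, each split into $n_b$ copies. Put $\kappa=(2n_b)^{-1/2}$. Each summand of a direct sum may have its own seed.

In the *ideal run*, each network vertex and the switch carry a unit vector $(c,x,p)\in\mathbb R^3$. The seeds start at $(0,\pm\kappa,\sqrt{1-\kappa^2})$, and all others start at $(0,0,1)$. Given signs $\sigma_1,\sigma_2,\dots$, sweep $t$ applies (3) with the fields

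$$\Big(h_a+\gamma_ac_{\rm switch},\ \sum_bW_{ab}x_b,\ 0\Big)\ \text{ for vertex }a,\qquad(\sigma_t,0,0)\ \text{ for the switch.}$$

The *signal* is $F_t=\sum_a\gamma_ac_a^t$. Signals add and scale as responses do. Mirror pairs have equal $c$, equal $p$ and opposite $x$.

In a summand without a seed, all vertices have $x=0$ and the same first coordinate $\bar c_t$, which is positive for $t\geq1$. Such a summand has zero signal. We call the signs *admissible* if $\sigma_t=-s_t$ for all large $t$.

## 4 Convergence Analysis

Fix $\beta\in[0,1)$. The proofs of the results below are in Section 5. The first lemma lets us cancel any positive response.

**Lemma 4.1** (Canceller). *There is $r_1<1$ such that every pair of negative numbers is the response of a network with rate $r_1$.*

Once the feedback is cancelled, a strong enough driver makes the cycle attracting.

**Lemma 4.2** (Trap). *For each $r_0\in(\beta,1)$ there is $R$ with the following property. Let a silent network be the direct sum of an $R$-driver with rate $\rho>r_0^{1/4}$ and a network with rate $r_0$. Then there is $\theta>0$ such that the statement below holds for all $M\ge\theta^{-3}$, all splittings, all $k\ge2$ and all $\alpha\in(0,\theta^2]$.*

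*Let $e$ be the initial hub vector and $e'\perp e$ a unit vector. Let $d$ be an odd family in $e^\perp$, indexed by the driver, with $\|d\|\le\theta\alpha$. Assign the following targets:*

- *to a driver vertex $a$, the unit vector near $e$ with transverse part $\alpha\bar x_a^0e'+d_a$;*
- *to the switch, $-e$;*
- *to every other vertex, $e$.*

*If every initial column is at distance less than $\alpha^4$ from its target, then the run is trapped.*

The next lemma provides drivers whose ideal runs settle on the solution $\bar x$.

**Lemma 4.3** (Driver). *Given $r_0\in(\beta,1)$, $R>0$ and admissible signs, there is a seeded $R$-driver with rate $\rho>r_0^{1/4}$ whose ideal run satisfies $x^t=a_0\bar x^t+o(\rho^t)$ for some $a_0\ne0$.*

The last lemma controls the switch until the driver has settled.

**Lemma 4.4** (Clock). *There are $r_2<1$ and admissible signs with the following property. For every $T_1$ and $\tau>0$, some direct sum of seeded mirrored networks has rate $r_2$, and its ideal run satisfies $x^t=O(r_2^t)$ and*

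$$\sigma_tF_t\ge1\quad(1\le t\le T_1),\qquad\sigma_tF_t\ge-\tau r_2^t\quad(t\ge1).$$

Together these lemmas give the main result.

**Theorem 4.1** (Failure at every rank). *For every $\beta\in[0,1)$ there are a cost matrix $C$ and a constant $c>0$ such that the following holds for every $k\ge2$. If the initial columns are independent and uniform on the unit sphere of $\mathbb R^k$, then with probability at least $1-e^{-ck}$:*

1. *every update is well defined, but Assumption 2.1 fails;*
2. *the even and odd iterates converge to two different strict saddle points of (2);*
3. *$\lim_tf(V^t)\ge f^\star+c$.*

The failure persists at scale, with a relative error that does not shrink with the rank.

**Corollary 4.1.** *For every $\beta\in[0,1)$ there are $c'>0$ and cost matrices of arbitrarily large size $n$ such that, for every $k\ge2$, a uniformly initialized run satisfies*

$$\inf_tf(V^t)-f^\star\ge c'(f_{\max}-f^\star)$$

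*with probability at least $1-e^{-c'n}$.*

## 5 Convergence to a Cycle of Saddle Points

### Proof of Lemma 4.1

A *layer* is a finite set of triples $(h_a,\gamma_a,\ell_a)$ with $h_a>|\gamma_a|$ and $\sum\gamma_a=\sum\ell_a=0$. It defines two matrices

$$\begin{pmatrix}N^\pm&J^\pm\\J^\pm&G^\pm\end{pmatrix}=\sum_a\frac{\omega}{h_a\pm\gamma_a}\binom{\gamma_a}{\ell_a}\binom{\gamma_a}{\ell_a}^{\!\top}.$$

We claim that every pair of positive definite matrices arises in this way. The attainable pairs form a convex cone. For $y\in\mathbb R^2$ with $y_1<0$, take the two triples $(\varepsilon|y_1|+\omega\varepsilon^2,\varepsilon y)$ and $(1,-\varepsilon y)$. As $\varepsilon\to0$, their pair tends to $(yy^\top,0)$. Taking $y_1>0$ gives $(0,yy^\top)$.

The closure of the cone therefore contains all positive semidefinite pairs. A convex set in finite dimension contains the interior of its closure, which proves the claim.

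Take three consecutive layers. Set $W_{ab}=\ell_a\ell_b$ between the middle layer and each outer layer, and zero elsewhere. This is a network. Choose $J_i^-=0$, $J_i^+=J_i$ and

$$(G_1^+,G_2^+,G_3^+)=(0.9p,\ p',\ 0.9q),\qquad(G_1^-,G_2^-,G_3^-)=(0.1q,\ q',\ 0.1p),$$

with the following values.

| | $J_1$ | $J_2$ | $J_3$ | $p$ | $p'$ | $q$ | $q'$ |
|---|---|---|---|---|---|---|---|
| $\beta>0$ | $2$ | $-2\omega$ | $\beta$ | $20$ | $2+\beta$ | $10\beta$ | $(2+\beta)/19$ |
| $\beta=0$ | $1$ | $-1$ | $-1$ | $4$ | $4$ | $1/3$ | $1/8$ |

By the claim, $N^+=\sum_iN_i^+$ can be any number above $\sum_iJ_i^2/G_i^+$, and $N^-=\sum_iN_i^-$ can be any positive number.

Let $Y_i$ be the sum of $\ell_ax_a$ over layer $i$. Put $X^t=Y_2^t$ and $Z^t=Y_1^t+Y_3^{t-1}$. For even $t$, (4) gives

$$\Lambda Z^t=J_1\eta^t+pX^{t-1},\qquad\Lambda X^t=J_2\eta^t+p'Z^t,$$
$$\Lambda(\gamma^\top x)^t=N^+\eta^t+J_1X^{t-1}+J_2Z^t+J_3X^t.$$

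For odd $t$, it gives

$$\Lambda Z^t=J_3\eta^{t-1}+qX^{t-1},\qquad\Lambda X^t=q'Z^t,\qquad\Lambda(\gamma^\top x)^t=N^-\eta^t.$$

Inputs at odd times do not affect $(Z,X)$. So it suffices to follow a unit input at $t=0$.

*Case $\beta>0$.* The values of $(Z^t,X^t)$ for $t=0,1,2,3$ are

$$(2,2),\qquad(19\beta,\beta^2),\qquad(\beta^2,2\beta^2),\qquad\beta^2(19\beta,\beta^2).$$

From $t=1$ on, the solution is multiplied by $\beta^2$ every two sweeps. Since $J_1X^1+J_2Z^2+J_3X^2=0$, we get $\Lambda(\gamma^\top x)^t=0$ for all $t\geq1$. The network therefore has response $(N^+-4-2\beta,\,N^-)$. The first entry can be made negative, because

$$4+2\beta-\sum_i\frac{J_i^2}{G_i^+}=\frac{4-2\beta^2}{2+\beta}-\frac{2+\beta}9>0.$$

The two-sweep map on $(Z,X)$ has determinant $\beta^4$ and an eigenvalue $\beta^2$. Its spectral radius is thus $\beta^2$.

*Case $\beta=0$.* The values are $(1,3)$ and then zero, so the response is $(N^+-4,N^-)$. Here $\sum_iJ_i^2/G_i^+=\frac5{18}+\frac14+\frac{10}3<4$. The two-sweep spectral radius is $pp'qq'=2/3$.

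In both cases $(Z,X)$ decays geometrically when $\eta=0$. By (4) so does $x$, at a rate depending only on $\beta$.

Choose $N^\pm$ so that $0<\nu_-<-\nu_+$. Replacing $\gamma$ by $-\gamma$ exchanges $\nu_+$ and $\nu_-$. Every negative pair is a positive combination of these two responses. ∎

### Proof of Lemma 4.2

Put $\alpha_t=\alpha\rho^t\le\theta^2$, and extend $\bar x$ by zero outside the driver. The letter $K$ denotes constants that depend only on $\beta$ and $r_0$. Constants in $O(\cdot)$ may also depend on the network, but not on $\theta,\alpha,M,k,t$ or the splitting. We choose $\theta$ small after the network is fixed.

*Coordinates.* By Observation 2.1, copies of a vertex stay within $2\alpha^4\beta^t\le2\alpha_t^4$ of each other. We follow one copy of each vertex. Using it in place of the mean changes each field by $O(\alpha_t^4)$, once the field of the hub is divided by $M$.

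After each hub update, we rotate all columns so that the hub is $e$ again. Let $\zeta^t$ be the transverse part of the new hub before this rotation. For a column near $\pm e$, the rotation changes the transverse part $x$ to

$$x\mp\zeta^t+O\big(|\zeta^t|(|x|^2+|\zeta^t|^2)\big).$$

Consider a column near $e$ with transverse part $x$ and field $Y(e+b)$, where $Y>0$ and $b\perp e$ is small. Its new transverse part is

$$\omega b-\beta x+E(x,b).\tag{7}$$

The remainder $E$ is a combination of $x$ and $b$. Its coefficients are analytic in $|x|^2,\langle x,b\rangle,|b|^2$ and vanish at zero. So $E$ is odd, and it is $Kr^2$-Lipschitz on a ball of small radius $r$, in every dimension.

Let $\xi^t$, $x^t$ and $\hat\eta^t$ be the transverse parts of the anchor, network and switch at the end of sweep $t$. We prove by induction that the switch is then near $-s_te$, the other columns are near $e$, and

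$$|\xi^t|\le\theta^2\alpha_t,\qquad\|x^t-\alpha\bar x^te'\|\le\alpha_t,\qquad|\hat\eta^t|\le\tfrac{\beta+r_0}2\,\theta\alpha_t.\tag{8}$$

This holds at $t=0$. Assume it holds before sweep $t$.

*Step 1: anchor and hub.* The updated anchor has transverse part $\xi'$ with $|\xi'|\le\beta|\xi^{t-1}|$. Since $M\ge\theta^{-3}$, (7) gives $\zeta^t=\omega\xi'+O(\theta^3\alpha_t)$. After the rotation, $\xi^t=-\beta\xi'+O(\theta^3\alpha_t)$. This proves the first bound in (8).

It also gives $\zeta^t=O(\theta^2\alpha_t)$. Hence the transverse part of the switch during sweep $t$ satisfies $|\eta^t|\le\theta\alpha_t$.

*Step 2: the network.* Apply (7) to the vertices in order, using $L\mathbf 1=L^\top\mathbf 1=0$. We find that $x^t$ satisfies (4) with an extra term $\beta\zeta^t+\mathrm{err}_a^t$ on the right, where $\mathrm{err}^t=O(\alpha_t^3)$.

Decompose $x^t$ by superposition. The term $\beta\zeta^t$ produces multiples of $\mathbf 1$, which decay at rate $\beta$. The input $\eta$ excites only the even part of the driver and the other summand, and both have rate $r_0<\rho^4$. The errors and the initial deviation propagate at rate $\rho$. Summing geometric series gives

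$$x^t=\alpha\bar x^te'+O(\theta\alpha_t).\tag{9}$$

This proves the second bound in (8).

Outside the driver, all transverse parts are now known to be $O(\theta\alpha_t)$. There we obtain $\mathrm{err}_a^t=O(\theta^2\alpha_t^3)$, which includes the errors due to rotation and splitting.

*Step 3: even errors in the driver.* The even part satisfies (5) up to $O(\theta^2\alpha_t)$. For small $\theta$, it follows that $\sum_a|z_a|\le K\Gamma\theta\alpha_t$ throughout sweep $t$.

Fix a pair $a,a'$, and write its fields as $Y_a(e+b_a)$ and $Y_{a'}(e+b_{a'})$. By (7) and (9), $|b_a|,|b_{a'}|\le K\alpha_t$. The contributions of $W$ to the two fields are opposite. Therefore, up to the splitting error,

$$Y_ab_a+Y_{a'}b_{a'}=2\gamma_a\eta^t,\qquad Y_a,Y_{a'}=1+s_t\gamma_a\pm\ell+O(\theta^2\alpha_t^2),$$

where $\ell=\sum_jW_{aj}\sqrt{1-|x_j|^2}$. Group this sum into mirror pairs and use $|W_{aj}|\le1$. This gives

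$$|\ell|\le K\alpha_t\sum_j|z_j|\le K\Gamma\theta\alpha_t^2,$$

and hence

$$\Big|b_a+b_{a'}-\frac{2\gamma_a\eta^t}{1+s_t\gamma_a}\Big|\le K\Gamma\theta\alpha_t^3.$$

Since $E$ is odd, the sum of the two remainders in (7) has norm at most $K\alpha_t^2(|z_a|+|b_a+b_{a'}|)$. The errors due to rotation and splitting are $O(\theta^2\alpha_t^3)$. For small $\theta$ we conclude that

$$|\mathrm{err}_a^t+\mathrm{err}_{a'}^t|\le K\Gamma\theta\alpha_t^3.$$

*Step 4: the switch.* Its transverse field is $\gamma^\top x^t+O(\alpha_t^4)$. Three parts of the superposition contribute nothing to $\gamma^\top x^t$: the odd part of the driver, the multiples of $\mathbf 1$, and, by silence, the whole solution produced by $\eta$. Steps 2 and 3 bound the rest:

$$|g^\perp|\le K\Gamma^2\theta\alpha_t^3+O(\theta^2\alpha_t^3)\le K\Gamma^2\theta\alpha_t^3.$$

The component along $e$ is $g^\parallel=-\frac12\sum_a\gamma_a|x_a^t|^2+O(\alpha_t^4)$. By (6) and (9),

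$$-s_tg^\parallel\ge\tfrac13R\,\Gamma^2\alpha_t^2.$$

So the field is nonzero and the switch flips. Since $w_i\ge1$ in (3),

$$|\hat\eta^t|\le\beta|\eta^t|+\omega|g^\perp|/|g^\parallel|\le(\beta+K/R)\,\theta\alpha_t.$$

Taking $R\ge2K/(r_0-\beta)$ completes the induction.

The rotations have summable angles, so the hub converges in the original coordinates. By (8), the run is trapped. ∎

### Asymptotics of Ideal Runs

The next two proofs use the following facts. Observation 2.1 gives $|p_a^t|\le\beta^t$ in every ideal run. Let $\bar w_t$ be the value of $w_i$ in sweep $t$ for a vertex of an unseeded summand. Then $\bar w_t=1+O(\beta^{2t})$.

Suppose that the signs are admissible and the network has rate $\rho\in(\beta,1)$. The update of $x_a$ is linear, with coefficients determined by $w_a$ and $|g_a|$. While $x$ is small, we therefore have

$$x^t=(B_t+E_t)x^{t-1},\qquad\|E_t\|=O(\rho^{2t}+\|x^{t-1}\|^2),$$

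where $B_t$ is the sweep matrix of (4). For small $\kappa$, the discrete Gronwall inequality gives

$$x^t=O(\kappa\rho^t),\qquad x^t-B_tx^{t-1}=O(\kappa\rho^{3t}).\tag{10}$$

Suppose further that, in suitable coordinates, $B_t$ is constant and has a simple eigenvalue $z$ with $|z|>\rho^3$. Then the corresponding component of $x^t/\kappa$ is a multiple of $z^t$ plus $O(\rho^{3t})$. The coefficient is the sum of a uniformly convergent series. It is thus continuous in the weights and in $\kappa$, including at $\kappa=0$.

Both constructions use a star with center $1$ and leaves $2,3$. For $\lambda>\beta$, put $\mu=(\lambda+\beta)/(\omega\sqrt{2\lambda})$ and consider

$$\begin{aligned}\bar w_t\phi_1^t+\beta\phi_1^{t-1}&=\omega\mu(\phi_2^{t-1}+\phi_3^{t-1}),\\ \bar w_t\phi_j^t+\beta\phi_j^{t-1}&=\omega\mu\phi_1^t\qquad(j=2,3).\end{aligned}\tag{11}$$

With $\bar w_t$ replaced by $1$, the eigenvalues are $\lambda$, $-\beta$ and $\beta^2/\lambda$. The first two have eigenvectors $(1,\sqrt{\lambda/2},\sqrt{\lambda/2})$ and $(0,1,-1)$.

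**Observation 5.1.** *If $\phi^0=(0,1,0)$, then $\lim_t\lambda^{-t}\phi^t\neq0$ for all but countably many $\lambda$.*

*Proof.* In the variables $(2\omega\mu\phi_1,\ \phi_2+\phi_3)$, the sweep matrix divided by $\lambda$ is a polynomial in $1/\lambda$. It is a summable perturbation of a matrix with eigenvalues $1$ and $\beta^2/\lambda^2$. Hence $\lim_t\lambda^{-t}(\phi_2^t+\phi_3^t)$ is analytic in $1/\lambda$ on the region $\beta|1/\lambda|<1$. At $1/\lambda=0$ it equals $\prod_t\bar w_t^{-2}\ne0$. ∎

### Proof of Lemma 4.3

Choose $r<1$ close to $1$. Then choose $\lambda>\max(r_0^{1/4},\frac12)$, outside the exceptional set of Observation 5.1, such that

$$\frac{r^2+\beta}{1+\beta r^2}<\lambda<\frac{r+\beta}{1+\beta r}.\tag{12}$$

Define two symmetric $m\times m$ matrices with zero diagonal. The matrix $P$ is the star $P_{1,m-1}=P_{1,m}=\mu\le1$. The matrix $Q$ has $Q_{jl}=-r^{|j-l|}$ for $j\ne l$. Write $L_P$ and $L_Q$ for their lower triangular parts.

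The vertices are $(j,\epsilon_1,\epsilon_2)$ with $1\le j\le m$ and $\epsilon_1,\epsilon_2=\pm1$, ordered by $j$. The mirror image of a vertex reverses both signs. Set $h=1$ and

$$\gamma_{(j,\epsilon)}=\delta_j\epsilon_1\epsilon_2,\qquad W_{(j,\epsilon),(l,\epsilon')}=\tfrac14\big(P_{jl}\epsilon_1\epsilon_1'+Q_{jl}\epsilon_2\epsilon_2'\big).$$

Here $\delta_1=\delta$, $\delta_m=-\delta\sqrt{2/\lambda}$, and all other $\delta_j$ vanish. Thus $\Gamma\le12\delta$.

Write an odd solution as $x^t_{(j,\epsilon)}=\epsilon_1\phi_j^t+s_t\epsilon_2\psi_j^t$. With $\Delta=\operatorname{diag}(\delta_j)$, equation (4) becomes time-invariant:

$$\begin{aligned}(\phi^t+\beta\phi^{t-1})+\Delta(\psi^t-\beta\psi^{t-1})&=\omega(L_P\phi^t+L_P^\top\phi^{t-1}),\\(\psi^t-\beta\psi^{t-1})+\Delta(\phi^t+\beta\phi^{t-1})&=\omega(L_Q\psi^t-L_Q^\top\psi^{t-1}).\end{aligned}\tag{13}$$

*The spectrum at $\delta=0$.* The first equation has the simple dominant eigenvalue $\lambda$. The eigenvalues of the second are the $z$ for which

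$$H(z)=z(I-\omega L_Q)-(\beta I-\omega L_Q^\top)$$

is singular. Let $N$ be $r$ times the lower shift matrix, so that $L_Q=-N(I-N)^{-1}$. Then

$$\begin{aligned}T(z)&:=(I-N)H(z)(I-N^\top)\\&=(z-\beta)I+(z+1)(\beta N-N^\top)+(1-\beta z)NN^\top.\end{aligned}$$

If $\beta=0$, this matrix is triangular and its roots satisfy $|z|\le r^2$.

If $\beta>0$, a diagonal similarity replaces $\beta N-N^\top$ by $\sqrt\beta(N-N^\top)$. Let $y$ be a unit null vector of the resulting matrix. Put $q=|N^\top y|^2\le r^2$ and $b=\operatorname{Im}(y^*Ny)$, so that $b^2\le q$. Taking the quadratic form at $y$ gives

$$|z|^2=\frac{(q-\beta)^2+4\beta b^2}{(1-\beta q)^2+4\beta b^2}\le\Big(\frac{q+\beta}{1+\beta q}\Big)^2.$$

In both cases $|z|<\lambda$, by (12).

*A large negative resolvent.* Let $H=H(\lambda)$ and $y_0=(1,0,\dots,0,-1)^\top$. We claim that

$$\chi_m:=y_0^\top H^{-1}y_0\to-\infty\qquad(m\to\infty).$$

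This uses the familiar exponential growth of resolvents of non-normal Toeplitz matrices [12], which we verify directly.

The matrix $T(\lambda)$ is tridiagonal. Its superdiagonal is $-u$ and its subdiagonal is $\beta u$, where $u=r(1+\lambda)$. Its first diagonal entry is $\lambda-\beta$, and the others equal $d=\lambda-\beta+r^2(1-\beta\lambda)$. Its leading principal minors satisfy

$$D_0=1,\qquad D_1=\lambda-\beta,\qquad D_j=dD_{j-1}+\beta u^2D_{j-2}.$$

Hence $0<D_j\le\vartheta^j$, where $\vartheta$ is the positive root of $\vartheta^2=d\vartheta+\beta u^2$. Moreover $\vartheta<u$, because (12) gives

$$(1-\beta)u-d=(1-r)\big(r+\beta-\lambda(1+\beta r)\big)>0.$$

Now $H^{-1}=(I-N^\top)T(\lambda)^{-1}(I-N)$, and Cramer's rule yields

$$H^{-1}_{mm}=\frac{D_{m-1}}{D_m},\qquad H^{-1}_{1m}=\frac{r\omega u^{m-2}}{D_m},\qquad H^{-1}_{m1}=-\frac{\lambda r\omega(-\beta u)^{m-2}}{D_m}.$$

Since $H$ is Toeplitz, $H^{-1}_{11}=H^{-1}_{mm}\le1/d$. Therefore

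$$\chi_m\le2/d-r\omega(1-\lambda)u^{m-2}/\vartheta^m,$$

which proves the claim. Fix $m\ge3$ with $\chi_m<-144R$.

*The solution $\bar x$.* For small $\delta>0$, system (13) has a simple real dominant eigenvalue $\rho=\lambda+O(\delta)$. Normalize its eigenvector by $\phi_1=1$. Then

$$\Delta\phi=\delta y_0+O(\delta^2),\qquad\psi=-(\lambda+\beta)\delta H^{-1}y_0+O(\delta^2).$$

Set $\bar x^t_{(j,\epsilon)}=\frac12\rho^t(\epsilon_1\phi_j+s_t\epsilon_2\psi_j)$. We obtain

$$s_t\sum_a\gamma_a(\bar x_a^t)^2=2\rho^{2t}\psi^\top\Delta\phi=\big(-2(\lambda+\beta)\chi_m+O(\delta)\big)\delta^2\rho^{2t}.$$

Thus (6) holds for small $\delta$.

Finally, seed the pair $(m-1,+,+)$, $(m-1,-,-)$. At $\delta=\kappa=0$, the coordinates $1,m-1,m$ of $2\phi^t/\kappa$ solve (11) from $(0,1,0)$. By Observation 5.1 and continuity, the coefficient of the dominant eigenvector is nonzero for small $\delta$ and $\kappa$. By (10), the other components are $o(\rho^t)$. ∎

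### Proof of Lemma 4.4

Take four mirror pairs $(j,\pm)$ with $h=1$. Join pair $1$ to pairs $2$ and $3$ by $W_{(1,\epsilon),(j,\epsilon')}=\mu\epsilon\epsilon'/2$. Pair $4$ has no such links, and pair $2$ is the seed. Write $c_j,x_j$ for the coordinates of $(j,+)$.

The weights $\gamma$ will be proportional to a small $\delta$. The limit $\bar F_t=\lim_{\delta\to0}F_t/\delta$ does not depend on the signs $\sigma_t$.

*Case $\beta>0$.* Give the four pairs the weights $\gamma=\delta(-\lambda/2,\ 0,\ 1,\ \lambda/2-1)$. Then

$$\bar F_t=2(c_3^t-\bar c_t)-\lambda(c_1^t-\bar c_t).$$

For fixed $t$ and $n_b$, this is real-analytic in $\lambda>\beta$. As $\lambda\to\infty$, induction shows that the fields of $(1,+),(2,+),(3,+)$ tend in direction to $(0,1,0)$. So $c_1^t\to0$ and $\bar F_t\to\infty$. Hence $\bar F_t$ has only countably many zeros as a function of $\lambda$.

Choose $\lambda\in(\beta,\beta^{1/3})$ avoiding these zeros for all $t$ and $n_b$, and avoiding the exceptional set of Observation 5.1. Since $\lambda^3<\beta$, (10) gives, at $\delta=0$,

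$$x_1^t=a_1\lambda^t+o(\beta^t),\qquad x_3^t=\sqrt{\lambda/2}\,a_1\lambda^t+a_2(-\beta)^t+o(\beta^t).$$

For large $n_b$, Observation 5.1 shows that $a_1\ne0$. Also $a_2\ne0$, because (11) gives $\phi_2^t-\phi_3^t=\prod_{j\le t}(-\beta/\bar w_j)$. Fix such an $n_b$. Expanding $c_j=(1-x_j^2-p_j^2)^{1/2}$, we get

$$\bar F_t=\tfrac\lambda2(x_1^t)^2-(x_3^t)^2+O(\beta^{2t}+\lambda^{4t})=-\big(\sqrt{2\lambda}\,a_1a_2+o(1)\big)(-\lambda\beta)^t.$$

After negating $\gamma$ if necessary, the signs $\sigma_t=\operatorname{sign}\bar F_t$ are admissible.

Fix $r_2\in(\lambda,1)$. For small $\delta$ the network has rate $r_2$, and $F_t/\delta=O(r_2^{2t})$ uniformly in $\delta$. Therefore

$$\sup_tr_2^{-t}|F_t/\delta-\bar F_t|\to0\qquad(\delta\to0).$$

Multiply all weights by $2/(\delta\min_{t\le T_1}|\bar F_t|)$ and take $\delta$ small. This gives both inequalities.

*Case $\beta=0$.* Take $\sigma_t=-s_t$, $r_2=\frac12$ and $\gamma=\pm\delta(-1,0,0,1)$. Work in the Banach space of sequences that are $o(2^{-t})$, with norm $\sup_t2^t|F_t|$.

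Let $0<\lambda<\frac12$. By (10) and (11), $F_t/(\delta\kappa^2)$ tends in this norm to $\pm\frac12\lambda^{2t-1}$ as $\delta,\kappa\to0$.

These sequences span a dense subspace. Indeed, a functional annihilating them is given by a summable sequence $(b_t)$ with $\sum_tb_t2^t\lambda^{2t}=0$ on $(0,\frac12)$, which forces $b=0$.

So the signal of a finite direct sum of scaled networks can approximate, to any accuracy, the sequence equal to $2\sigma_t$ for $t\le T_1$ and zero afterwards. This gives both inequalities. ∎

### Proof of Theorem 4.1

*The network.* Take $r_0\in(\max(\beta,r_1,r_2),1)$, the constant $R$ of Lemma 4.2, and the signs of Lemma 4.4. Take the driver that Lemma 4.3 provides for them.

The signal of the driver is $-\frac12\sum_a\gamma_a(x_a^t)^2+o(\rho^{2t})$. By (6), there are $T_1$ and $\tau>0$ such that this signal satisfies $\sigma_tF_t\ge2\tau\rho^{2t}$ for $t>T_1$. It also satisfies $|F_t|\le\Gamma\le\frac12$ for all $t$.

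Add the clock for these $T_1$ and $\tau$. The sum is mirrored, so it has a positive response. Add an unseeded canceller that makes the whole network silent. The total signal then satisfies

$$\sigma_tF_t>0\qquad\text{for all }t\ge1.\tag{14}$$

Let $\theta$ be given by Lemma 4.2. For even $T$, put $\alpha=|a_0|\rho^T$. In the ideal run at time $T$, the driver has $x^T=\pm\alpha\bar x^0+o(\alpha)$, with an odd error. All other $x$-coordinates and all $p$-coordinates are $O(r_0^T)=o(\alpha^4)$. We can therefore fix an even $T$ at which the ideal state meets the conditions of Lemma 4.2, with every distance to a target below $\alpha^4/2$.

*An orthonormal start.* Let $M$ be a large integer. Split every vertex other than the hub and the seeds into $M$ copies. Start from orthonormal columns, and let $e$ be the hub vector.

For each seeded summand, let $e'$ be the unit vector along the difference between the mean initial vectors of $b$ and $b'$. The copies of $b$ and $b'$ have components $\kappa$ and $-\kappa$ along $e'$. For each column $j$ other than the hub, let $q_j$ be its initial vector with any such component removed, normalized to unit length.

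Consider the trajectory in which the hub stays at $e$, and copy $j$ of vertex $a$ equals

$$c_a^te+x_a^te'+p_a^tq_j.$$

The switch follows its ideal run, and the anchor is treated as an unseeded vertex.

The mean of the $q_j$ over $M$ copies has norm $M^{-1/2}$. For a seed pair, the two means are equal. They cancel in every network field because $W_{ab'}=-W_{ab}$, and they do not reach the switch because $\gamma_b=0$. The contributions of $W$ along $e$ also cancel, by mirror symmetry or by $L\mathbf 1=L^\top\mathbf 1=0$.

Up to $O(M^{-1/2})$, the fields along this trajectory are therefore as follows:

- the network has its ideal fields;
- the switch has field $F_te$, whose direction is $\sigma_te$ by (14);
- the anchor and the hub have fields $e$ and $\bar c_te$, after division by $M$.

For $t\le T$, these fields are bounded away from zero. The updates are thus Lipschitz near the trajectory in the norm $\|\cdot\|$, uniformly in $M$. Copies of a vertex do not interact, so the number of successive stages is also independent of $M$. It follows that the true run stays within $O(M^{-1/2})$ of the trajectory up to time $T$.

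Fix $M\ge\theta^{-3}$ so large that $V^T$ satisfies the hypothesis of Lemma 4.2. This defines $C$ and $n$.

*A random start.* The hypothesis of Lemma 4.2 is an open condition, and (3) commutes with isometries. So there is $\varepsilon>0$ such that every start whose Gram matrix is entrywise within $\varepsilon$ of $I$ is trapped.

For independent uniform columns, $\Pr(|\langle v_i,v_j\rangle|>\varepsilon)\le2e^{-k\varepsilon^2/2}$. The run is therefore trapped with probability at least $1-n^2e^{-k\varepsilon^2/2}$. For each $k\ge2$ the probability is also positive, because Lemma 4.2 supplies a nonempty open set of trapped starts. Hence it is at least $1-e^{-ck}$ for all $k\ge2$, provided $c$ is small.

*The limit points.* In a trapped run, the field of the switch tends to $\sum_a\gamma_ae_\infty=0$. So Assumption 2.1 fails.

At either limit point, all columns equal $\pm e_\infty$, so the point is critical. Put $S=C+D_y$ with $y_i=\langle g_i,v_i\rangle$. A copy of the switch has $S_{ii}=0$ but a nonzero row in $S$. Thus $z^\top Sz<0$ for some $z\in\mathbb R^n$.

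For a unit vector $e'\perp e_\infty$, the direction $e'z^\top$ is tangent, and the Riemannian Hessian takes the value $2z^\top Sz<0$ on it. Both limit points are therefore strict saddles. Their common objective value depends only on $C$ and exceeds $f^\star$. Decreasing $c$ gives the last assertion. ∎

### Proof of Corollary 4.1

Take a block diagonal matrix with $\ell$ copies of $C$. The blocks evolve independently, and each is trapped with probability at least $p=1-e^{-2c}$. By the Chernoff bound, at least $p\ell/2$ blocks are trapped with probability at least $1-e^{-p\ell/8}$.

The objective of each block is non-increasing [6, Lemma 4.1]. So each trapped block contributes at least $c$ to the gap at all times. Both $n$ and $f_{\max}-f^\star$ are proportional to $\ell$. ∎

## 6 Convergence from a Start of Full Rank

With positive momentum, each update keeps a nonzero multiple of the old column. From a start of full rank, this makes degeneracy the only way to fail.

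**Theorem 6.1.** *Let $0<\beta<1$, let $C$ have no zero row, and let $V^0$ have rank $n$. Then every update is well defined, and the following are equivalent:*

1. *Assumption 2.1 holds;*
2. *$V^t$ converges to a global minimizer of (2), with value $f^\star$;*
3. *$f(V^t)\to f^\star$.*

*Proof.* An update replaces $v_i$ by $-\beta v_i/w_i$ plus a combination of the other columns. The rank therefore stays $n$, and no field vanishes. Clearly 2 implies 3.

We use the descent inequality of [6, Lemma 4.1]: an update $v_i\to\hat v_i$ lowers $f$ by at least $\frac{1-\beta}{1+\beta}|g_i|\,|\hat v_i-v_i|^2$.

*3 implies 1.* By SDP duality, there is $S^\star=C+D_{y^\star}\succeq0$ with $f(V)-f^\star=\langle S^\star,V^\top V\rangle$. Each $y_i^\star$ is positive, since $C$ has no zero row. The inner product remains nonnegative when $v_i$ is replaced by zero. This gives

$$2|g_i|\ge y_i^\star-(f(V)-f^\star).$$

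So the fields are eventually bounded below. The finitely many earlier fields are nonzero.

*1 implies 2.* Each sweep lowers $f$ by at least a constant times $\|V^t-V^{t-1}\|^2$. The identity $\omega g_i=|g_i|(w_i\hat v_i+\beta v_i)$ shows that the Riemannian gradient at $V^t$ is $O(\|V^t-V^{t-1}\|)$. For a polynomial on a compact algebraic manifold, these two properties imply convergence to a critical point $\bar V$ [1, Theorem 2.9].

It follows that $w_i\to1$ and $g_i\to y_i\bar v_i$ with $y_i>0$. The matrix $S=C+D_y$ satisfies $\bar VS=0$. By duality, it remains to show that $S\succeq0$.

Each row of $V^t$ obeys the same linear recursion $x^t=B_tx^{t-1}$. Since $V^t$ has rank $n$, every solution, started at any time, is a combination of these rows. Hence every solution is bounded.

The matrices $B_t$ converge to the sweep matrix $B$ of the updates $x_i\leftarrow x_i-\omega(Sx)_i/y_i$. We apply the classical Ostrowski–Reich argument to $B$, as is done for related iterations in [7]. One sweep lowers $x^\top Sx$ by at least a constant times $|Bx-x|^2$. Moreover,

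$$|x^\top Sx|=O(|Sx|^2)=O(|Bx-x|^2).$$

A negative value of $x^\top Sx$ would thus grow geometrically in size, and $B$ would have spectral radius greater than one.

In an adapted norm, a cone around the unstable subspace of $B$ would then be preserved and expanded by every $B_t$ with $t$ large. This produces an unbounded solution, which is a contradiction. ∎

## 7 Conclusion and Future Directions

Random initialization, high rank and momentum do not remove the need for the non-degeneracy assumption. For each momentum there is an instance on which a typical high-rank run violates it and ends in a cycle of strict saddles. With positive momentum and a start of full rank, assuming non-degeneracy is equivalent to assuming that the method succeeds.

Our cost matrices have weights of both signs and rely on an exact cancellation. We have not estimated their size. They do not settle whether the unmodified method succeeds almost surely for almost every $C$, or for unweighted MaxCut. The construction also depends on a fixed order and a fixed momentum, so it is natural to ask whether randomizing either one restores convergence on every instance.
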